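# An inexact SQP alternating direction method with a spectral convergence rate for structured variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem and Rassias proved an ergodic $O(1/t)$ rate for an inexact alternating direction method with square quadratic proximal (SQP) regularization. We keep their prediction step and replace the correction step by a determinant maximization problem, which costs more arithmetic but does not evaluate the operator. Let $G$ be the proximal matrix, let $D$ be any positive definite matrix, and let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $D^{-1}G$. For a monotone operator, we show that $O\big(1+\sum_j\log_+\frac{\sigma_j}{j\delta}\big)$ predictions bring the ergodic gap at every feasible $z$ down to $\delta\|z-z^0\|_D^2$. This contains the $O(1/t)$ rate, and gives the dimension-free rate $O(t^{-1-a})$ when $\sigma_j=O(j^{-a})$. For every $D$, the count has optimal order among deterministic methods that use this inexact predictor on general monotone operators. It remains optimal for three-block problems when $D$ is block diagonal and the multiplier block does not dominate the count.

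## 1. Introduction

Write $\mathbb R^N_+$ and $\mathbb R^N_{++}$ for the nonnegative and positive orthants. Put $\|z\|_D^2=z^\top Dz$ and $\log_+s=\max\{0,\log s\}$.

Let $f_i:\mathbb R^{n_i}_+\to\mathbb R^{n_i}$ be monotone, let $A_i\in\mathbb R^{m\times n_i}$ for $i=1,2,3$, and let $b\in\mathbb R^m$. Set $N=n_1+n_2+n_3$, $n=N+m$ and $\mathcal Z=\mathbb R^N_+\times\mathbb R^m$. In multiplier form, the structured variational inequality SVI$_3$ asks for $z^*\in\mathcal Z$ such that
$$(z-z^*)^\top Q(z^*)\ge0\qquad\forall z\in\mathcal Z,\tag{1.1}$$
where $z=(x,\lambda)$, $x=(u,v,w)$ and
$$Q(z)=\big(f_1(u)-A_1^\top\lambda,\ f_2(v)-A_2^\top\lambda,\ f_3(w)-A_3^\top\lambda,\ A_1u+A_2v+A_3w-b\big).\tag{1.2}$$

The alternating direction method [9] treats such problems through complementarity subproblems. Logarithmic-quadratic regularization [1] turns these into equations, and convergence rates for the resulting methods were obtained in [3, 13, 23]. Bnouhachem and Rassias [4] used the SQP term instead and allowed a relative error. Their Theorem 5.3 gives an average $\hat z_t$ of the predictors with
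$$(\hat z_t-z)^\top Q(z)\le\frac Ct\|z-z^0\|_G^2\qquad\forall z\in\mathcal Z.\tag{1.3}$$

We ask which quadratic functions can replace the right side of (1.3). That is, given $D\succ0$ and $\delta>0$, how many predictions are needed to obtain $\hat z\in\mathcal Z$ with
$$(\hat z-z)^\top Q(z)\le\delta\|z-z^0\|_D^2\qquad\forall z\in\mathcal Z\ ?\tag{1.4}$$
Throughout, $\sigma_1\ge\dots\ge\sigma_n>0$ are the eigenvalues of $D^{-1}G$.

Two kinds of general estimate are known.

- Inequality (1.3) gives $O(\sigma_1/\delta)$ steps, as do extragradient methods [15, 16]. The order $1/t$ cannot be improved for isotropic problems of large dimension [19]. Anchoring transfers this order to the last-iterate residual, also with relative errors [12].
- Cutting-plane methods reach accuracy $\varepsilon$ on a bounded set in $O(n\log(n/\varepsilon))$ calls; see [17] and, for resolvent oracles, [21].

Finer results exist for particular structures, such as linear systems [2], decomposable convex minimization [6], saddle-point problems with a small block [8, 10], and $\ell_1$ balls [14]. We know of no result that determines the complexity of nonlinear monotone problems for an arbitrary spectrum.

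In this paper we show that it is governed by
$$\Lambda(\delta)=\sum_{j=1}^n\log_+\frac{\sigma_j}{j\delta}.\tag{1.5}$$
For every monotone $Q$, our method attains (1.4) after $O(1+\Lambda(\delta))$ predictions, without being given $\delta$ (Theorem 5.1). The constant depends only on the SQP parameter and the error tolerance. The table lists some consequences, with such constants suppressed.

| Situation | Bound from [4] | This paper |
|---|---|---|
| Rate for $D=G$ | $1/t$ | $e^{-ct/n}/t$ |
| Rate when $\sigma_j=j^{-a}$, $a>0$ fixed | $1/t$ | $1/t^{1+a}$, for every $n$ |
| Predictions for gap $\varepsilon$ on a box with half-widths $d_j$ | $1+\sum_jG_{jj}d_j^2/\varepsilon$ | $1+\sum_j\log(1+G_{jj}d_j^2/\varepsilon)$ |

Theorem 6.3 gives a matching lower bound for deterministic methods on general monotone operators. It also matches within SVI$_3$ when $D$ is block diagonal and the multiplier block does not dominate (1.5). These results count predictions. Our correction step is more expensive than that of [4], and we make no claim about running time.

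Several ingredients come from earlier work. The use of an inexact proximal step as a separating hyperplane is found in [22]. Our correction combines the inscribed ellipsoid method [24] with the Gaussian relative entropy objective of confidence-weighted learning [5]. The averaging weights form an accuracy certificate in the sense of [17]. The lower bound starts from the bisection adversary of [18]. It then applies a local smoothing, as in [11], but ours produces a monotone operator that need not be a gradient.

## 2. Inexact SQP alternating direction method

Fix $\mu>0$, $\beta>0$, $\eta\in(0,1)$ and positive definite diagonal matrices $R\in\mathbb R^{N\times N}$ and $H\in\mathbb R^{m\times m}$. Put
$$G=\operatorname{diag}\Big(\frac{1+\mu}2R,\ (\beta H)^{-1}\Big),\qquad L=\frac{\eta}{1+\mu},\qquad \nu=\frac{1-\eta}{4(1+\mu)}.$$
For $z^k$ and $z$ in $\mathcal Z^\circ=\mathbb R^N_{++}\times\mathbb R^m$, the SQP term is
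$$P_k(z)=\Big(R\big[\tfrac12(x-x^k)+\mu\big(x^k-(x^k)^{3/2}x^{-1/2}\big)\big],\ (\beta H)^{-1}(\lambda-\lambda^k)\Big),$$
where powers and products of vectors are componentwise. The solution set of (1.1) is denoted by $\mathcal Z^*$.

**Assumption 2.1.** The operator $Q:\mathcal Z\to\mathbb R^n$ is monotone.

This holds for (1.2) and is in force throughout. Continuity and solvability are assumed only where stated.

**Algorithm 2.1.** Choose $z^0\in\mathcal Z^\circ$ and a symmetric matrix $D\succ0$. For $k=0,1,\dots$ perform the following steps.

*Prediction step.* Find $\tilde z^k\in\mathcal Z^\circ$ and $\xi^k\in\mathbb R^n$ with
$$Q(\tilde z^k)+P_k(\tilde z^k)=\xi^k,\qquad\|\xi^k\|_{G^{-1}}\le L\|z^k-\tilde z^k\|_G.\tag{2.1}$$
Stop if $\tilde z^k=z^k$. Otherwise set
$$g^k=G(z^k-\tilde z^k)+\xi^k,\qquad\varphi_k=(z^k-\tilde z^k)^\top g^k-\frac\mu2\|x^k-\tilde x^k\|_R^2,$$
$$\ell_k(z)=(z^k-z)^\top g^k-\varphi_k.$$

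*Correction step.* Let $r=\varphi_0/\|g^0\|_{D^{-1}}$. A vector $p=(y,\tau)\in\mathbb R^{n+1}$ with $\tau>0$ represents the point
$$z(p)=z^0+\frac r\tau D^{-1/2}y.$$
The following expressions are linear in $p$:
$$a_l^\top p=\tau\,(z^l-z(p))^\top g^l,\qquad s_0(p)=\tau,\qquad s_j(p)=\tau\,\frac{z_j(p)}{z_j^0}\quad(1\le j\le N).$$
Put $h(p)=\log_+\big(1/\min_{0\le j\le N}s_j(p)\big)$. Over vectors $p$ with all $s_j(p)>0$ and symmetric matrices $V\succ0$ of order $n+1$, solve
$$\begin{aligned}\text{minimize}\quad&\Psi(p,V)=\|p\|^2+\operatorname{tr}V-\log\det V-(n+1)+h(p)\\ \text{subject to}\quad&a_l^\top p\ge(a_l^\top Va_l)^{1/2},\qquad l=0,\dots,k.\end{aligned}\tag{2.2}$$
Denote a minimizer by $(p^{k+1},V_{k+1})$ and the minimum by $\psi_{k+1}$. Set $z^{k+1}=z(p^{k+1})\in\mathcal Z^\circ$.

*Output after $t$ predictions.* Let $\delta_t$ be the least $\delta\ge0$ for which some probability vector $\alpha$ satisfies
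$$\sum_{l<t}\alpha_l\ell_l(z)\le\delta\|z-z^0\|_D^2\qquad\forall z\in\mathcal Z.\tag{2.3}$$
With such an $\alpha$, return $\hat z_t=\sum_{l<t}\alpha_l\tilde z^l$.

If the algorithm stops at step $k$, then $Q(z^k)=0$. In that case we put $\hat z_t=z^k$ and $\delta_t=0$ for $t>k$, and the conclusions of Sections 4 and 5 are immediate. We therefore assume that it does not stop.

**Remark 2.1.** For the operator (1.2), with the multiplier component of $\xi^k$ equal to zero, the equation in (2.1) is the prediction system of [4]. That paper requires $\mu<1$ and uses the tolerance $\eta\sqrt{(1-\mu)/(1+\mu)}$, which is at most $L$. Hence every predictor allowed in [4] is allowed here. As in [4], we take the ability to compute a predictor as given.

The predictor is explicit when
$$\|Q(z)-Q(z')\|_{G^{-1}}\le L\|z-z'\|_G\qquad\forall z,z'\in\mathcal Z.\tag{2.4}$$
Indeed, $Q(z^k)+P_k(\tilde z^k)=0$ splits into scalar equations and has a unique solution in $\mathcal Z^\circ$. This solution satisfies (2.1) with $\xi^k=Q(\tilde z^k)-Q(z^k)$. A prediction then costs two evaluations of $Q$.

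Problem (2.2) is convex in $(p,V^{1/2})$, and its inequalities are second-order cone constraints. The set of pairs $(\alpha,\delta)$ satisfying (2.3) is also convex.

The next lemma contains all that we need from the predictor. Its scalar estimates are those used in [4, Lemma 2.2].

**Lemma 2.2.** *For every $z\in\mathcal Z$,*
$$(\tilde z^k-z)^\top Q(\tilde z^k)\le\ell_k(z).\tag{2.5}$$
*Moreover $g^k\ne0$ and*
$$\varphi_k\ge4\nu\|z^k-\tilde z^k\|_G^2\ge\nu\|g^k\|_{G^{-1}}^2.\tag{2.6}$$

*Proof.* For scalars $a,s>0$ let $\chi=a(1-\sqrt{a/s})$. Concavity in $s$ gives $\chi\le(s-a)/2$. The inequality $\sqrt{as}\le(a+s)/2$ gives $s\chi\ge a(s-a)/2$. Thus, for $c\ge0$,
$$(c-s)\chi\le\tfrac12(c-a)(s-a)=\tfrac12(c-s)(s-a)+\tfrac12(s-a)^2.$$
Apply this with $(a,s,c)=(x_j^k,\tilde x_j^k,x_j)$ and write $e=z^k-\tilde z^k$. We obtain
$$(z-\tilde z^k)^\top P_k(\tilde z^k)\le(\tilde z^k-z)^\top Ge+\frac\mu2\|x^k-\tilde x^k\|_R^2.$$
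Substituting $Q(\tilde z^k)=\xi^k-P_k(\tilde z^k)$ proves (2.5). Next,
$$\varphi_k\ge\Big(1-L-\frac\mu{1+\mu}\Big)\|e\|_G^2=4\nu\|e\|_G^2,\qquad\|g^k\|_{G^{-1}}\le2\|e\|_G,$$
which proves (2.6). Finally $e^\top g^k\ge\varphi_k>0$, so $g^k\neq0$. ∎

## 3. Basic results

We show that each correction raises $\psi_k$ by a fixed amount. We then bound $\psi_k$ from above for as long as the desired accuracy has not been reached.

**Lemma 3.1.** *Problem (2.2) has a minimizer, and its minimum is nonnegative. The output $(\hat z_t,\delta_t)$ is well defined.*

*Proof.* For $l,j\le k$ put $M_{lj}=(\tilde z^l-\tilde z^j)^\top Q(\tilde z^l)$. By monotonicity, $M+M^\top$ has nonnegative entries. A skew-symmetric matrix game has value zero, so some probability vector $\alpha$ satisfies $(M-M^\top)\alpha\ge0$. Hence $M\alpha\ge0$.

By (2.5), the point $z=\sum_j\alpha_j\tilde z^j\in\mathcal Z^\circ$ satisfies $(z^l-z)^\top g^l\ge\varphi_l>0$ for all $l\le k$. A vector $p$ representing $z$, together with a small multiple of the identity, is therefore feasible in (2.2).

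Since $s-1-\log s\ge0$, we have $\Psi\ge0$. On a sublevel set of $\Psi$, the vector $p$ is bounded, the $s_j(p)$ are bounded away from zero, and the eigenvalues of $V$ lie in a compact subset of $(0,\infty)$. So the minimum is attained.

Finally, (2.3) defines a closed set of pairs $(\alpha,\delta)$. It is nonempty because $\ell_0(z)\le\|g^0\|_{D^{-1}}^2\|z-z^0\|_D^2/(4\varphi_0)$. ∎

The following lemma adapts the volume argument of [24]. The additional point is that the same construction controls $\|p\|^2+\operatorname{tr}V$.

**Lemma 3.2.** *Let $(p,V)$ and $(p',V')$ be feasible in (2.2), and suppose that $\|p'-p\|_{(V')^{-1}}\ge1$. Put $p''=(p+p')/2$. Then there is $V''$ such that $(p'',V'')$ is feasible and*
$$\Psi(p'',V'')\le\tfrac12\Psi(p,V)+\tfrac12\Psi(p',V')-\log\tfrac98.$$

*Proof.* Write $V=TT^\top$ and $V'=T\Omega^2T^\top$, where $T$ is invertible and $\Omega=\operatorname{diag}(\omega_j)\succ0$. Let $\Delta=p'-p$ and $c=T^{-1}\Delta$. The hypothesis reads $\sum_jc_j^2/\omega_j^2\ge1$. For each constraint vector $a$ we have
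$$\|T^\top a\|\le a^\top p,\qquad\|\Omega T^\top a\|\le a^\top p'.$$

*Case 1: some $\omega_j\le1/2$.* Take $V''=\frac14T(I+\Omega)^2T^\top$. The triangle inequality gives $(a^\top V''a)^{1/2}\le a^\top p''$. Also
$$\frac{\det V''}{\sqrt{\det V\det V'}}=\prod_j\frac{(1+\omega_j)^2}{4\omega_j}\ge\frac98.$$

*Case 2: all $\omega_j>1/2$.* Take $V''=T\Omega T^\top+\frac14\Delta\Delta^\top$. The Cauchy–Schwarz inequality gives
$$a^\top V''a\le(a^\top p)(a^\top p')+\tfrac14(a^\top\Delta)^2=(a^\top p'')^2,$$
and $a^\top p''\ge0$. Also
$$\frac{\det V''}{\sqrt{\det V\det V'}}=1+\frac14\sum_j\frac{c_j^2}{\omega_j}\ge\frac98.$$

In both cases $V''\preceq\frac12(V+V')+\frac14\Delta\Delta^\top$. Take traces, and use the identity
$$\|p''\|^2+\tfrac14\|\Delta\|^2=\tfrac12\|p\|^2+\tfrac12\|p'\|^2$$
and the convexity of $h$. Together with the determinant estimates, this proves the lemma. ∎

**Theorem 3.3.** *For every $t\ge1$ we have $\psi_t\ge2(t-1)\log\frac98$.*

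*Proof.* Let $k\ge1$. Since $z^k=z(p^k)$, we have $a_k^\top p^k=0$. Since $g^k\ne0$, we have $a_k\ne0$. Therefore
$$0<\|a_k\|_{V_{k+1}}\le a_k^\top(p^{k+1}-p^k)\le\|a_k\|_{V_{k+1}}\|p^{k+1}-p^k\|_{V_{k+1}^{-1}}.$$
Both $(p^k,V_k)$ and $(p^{k+1},V_{k+1})$ are feasible in the problem that defines $\psi_k$. Lemma 3.2 gives
$$\psi_k\le\tfrac12(\psi_k+\psi_{k+1})-\log\tfrac98.$$
Sum these inequalities and use $\psi_1\ge0$. ∎

**Theorem 3.4.** *Let $\delta>0$ and $t\ge170(1+\Lambda(\nu\delta))$. For every $z\in\mathcal Z$ there is $l<t$ with*
$$(z^l-z)^\top g^l<\max\{\varphi_l,\ \delta\|z-z^0\|_D^2\}.\tag{3.1}$$
*In particular, $\min_{l<t}\ell_l(z)\le\delta\|z-z^0\|_D^2$.*

*Proof.* Suppose that some $z\in\mathcal Z$ violates (3.1) for every $l<t$. Put $\rho=\|z-z^0\|_D$, $\kappa=\nu\delta$ and $\Lambda=\Lambda(\kappa)$. We construct a feasible pair for which $\Psi$ is small.

*Step 1: scale and margin.* The index $l=0$ gives $\rho\|g^0\|_{D^{-1}}\ge\max\{\varphi_0,\delta\rho^2\}$. Using (2.6) and $G\preceq\sigma_1D$, we get
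$$1\le\frac\rho r\le\frac{\|g^0\|_{D^{-1}}^2}{\delta\varphi_0}\le\frac{\sigma_1}\kappa.\tag{3.2}$$
The maximum of two positive numbers is at least their geometric mean. Hence, by (2.6),
$$(z^l-z)^\top g^l\ge\sqrt\kappa\,\rho\,\|g^l\|_{G^{-1}}\qquad(l<t).$$
Let $\theta=\frac12\sqrt{\kappa/\sigma_1}\le\frac12$ and $z'=(1-\theta)z+\theta z^0$. Then $z_j'\ge\theta z_j^0$ for $j\le N$. Since $\|z'-z\|_G\le\frac12\sqrt\kappa\rho$, we also have
$$(z^l-z')^\top g^l\ge\tfrac12\sqrt\kappa\,\rho\,\|g^l\|_{G^{-1}}\qquad(l<t).\tag{3.3}$$

*Step 2: a spectral threshold.* The indices with $\sigma_j>j\kappa$ form an initial segment $1,\dots,J$, possibly empty. Put $M=J+1$. If $J\ge1$, then
$$\Lambda\ge\log(J^J/J!)\ge(J-1)\log2.$$
For $j>J$ we have $\sigma_j\le\sigma_{J+1}\le M\kappa$. Consequently
$$M\le2+\tfrac32\Lambda,\qquad\sum_j\log_+\frac{\sigma_j}{M\kappa}\le\Lambda.\tag{3.4}$$

*Step 3: a feasible pair.* Let $\Gamma=D^{-1/2}GD^{-1/2}$. Let $S$ have the same eigenvectors as $\Gamma$, with eigenvalues $\min\{1,M\kappa/\sigma_j\}$. Define
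$$\tau=\frac{\sqrt{8M}\,r}\rho,\qquad p=\tau\Big(\frac{D^{1/2}(z'-z^0)}r,\ 1\Big),\qquad V=\begin{pmatrix}S&0\\0&0\end{pmatrix}+\frac14pp^\top.$$
Taking the Schur complement of the last diagonal entry shows that $V\succ0$ and $\det V=\frac14\tau^2\det S$.

We have $z(p)=z'$. So (3.3) gives $a_l^\top p>0$ and
$$(a_l^\top p)^2\ge2M\kappa r^2\|g^l\|_{G^{-1}}^2.$$
The first $n$ components of $a_l$ form the vector $-rD^{-1/2}g^l$, and $S\preceq M\kappa\Gamma^{-1}$. Hence
$$a_l^\top Va_l\le M\kappa r^2\|g^l\|_{G^{-1}}^2+\tfrac14(a_l^\top p)^2\le(a_l^\top p)^2.$$
Also $s_j(p)\ge\tau\theta>0$ for all $j$. Thus $(p,V)$ is feasible in the problem that defines $\psi_t$.

*Step 4: its value.* By (3.2), $\|p\|^2\le16M$ and $\operatorname{tr}V\le n+4M$. By (3.2) and (3.4),
$$-\log\det V\le\Lambda+2\log\frac{\sigma_1}\kappa,\qquad h(p)\le\log_+\frac1{\tau\theta}\le\frac32\log\frac{\sigma_1}\kappa.$$
Since $\log(\sigma_1/\kappa)\le\Lambda$, it follows that
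$$\psi_t\le20M-1+\tfrac92\Lambda\le39+34.5\,\Lambda.$$
As $2\log\frac98>0.235$, Theorem 3.3 gives $t\le167+147\Lambda$. This contradicts the choice of $t$. ∎

## 4. Convergence of the proposed method

The next lemma passes from the functions $\ell_l$ to the averaged point.

**Lemma 4.1.** *For every $t\geq1$,*
$$(\hat z_t-z)^\top Q(z)\le\delta_t\|z-z^0\|_D^2\qquad\forall z\in\mathcal Z.\tag{4.1}$$
*If $\delta>0$ and $\min_{l<t}\ell_l(z)\le\delta\|z-z^0\|_D^2$ for all $z\in\mathcal Z$, then $\delta_t\le\delta$.*

*Proof.* Monotonicity and (2.5) give $(\tilde z^l-z)^\top Q(z)\le\ell_l(z)$. Averaging and using (2.3) proves (4.1).

The function $\sum_l\alpha_l\ell_l(z)-\delta\|z-z^0\|_D^2$ is continuous, affine in $\alpha$ and concave in $z$, and the simplex is compact. By the minimax theorem [20], the minimum over $\alpha$ and the supremum over $z$ can be interchanged. Under the stated hypothesis their common value is nonpositive, which is (2.3). ∎

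**Theorem 4.2.** *Suppose that $Q$ is continuous and $\mathcal Z^*\ne\emptyset$.*

1. *Every cluster point of $\{\hat z_t\}$ belongs to $\mathcal Z^*$. If $\mathcal Z^*$ is bounded, then $\operatorname{dist}(\hat z_t,\mathcal Z^*)\to0$.*
2. *For $\varepsilon\in(0,1)$, apply Algorithm 2.1 to $Q_\varepsilon(z)=Q(z)+\varepsilon D(z-z^0)$ until $\delta_t\le\varepsilon^2$, and call the output $\hat z(\varepsilon)$. As $\varepsilon\to0$, it converges to the solution nearest to $z^0$ in the $D$-norm, whether or not $\mathcal Z^*$ is bounded.*

*Proof.* Theorem 3.4 and Lemma 4.1 show that $\delta_t\to0$. By (4.1), a cluster point $\bar z$ satisfies $(\bar z-z)^\top Q(z)\le0$ for all $z\in\mathcal Z$. Replace $z$ by $\bar z+s(z-\bar z)$, divide by $s$, and let $s\downarrow0$. This gives $\bar z\in\mathcal Z^*$.

Suppose that a subsequence of $\{\hat z_t\}$ tends to infinity. Fix $z^*\in\mathcal Z^*$ and $\rho>0$. Since $(z^*-z)^\top Q(z)\le0$, the point of the segment $[z^*,\hat z_t]$ at distance $\rho$ from $z^*$ also satisfies (4.1). A cluster point of these points is a solution at distance $\rho$ from $z^*$. As $\rho$ is arbitrary, $\mathcal Z^*$ is unbounded. This proves part 1.

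For part 2, let $z_\varepsilon$ be the solution of the regularized problem. For a solvable continuous monotone problem, the Tikhonov solutions $z_\varepsilon$ converge to the nearest solution [7, Section 12.2]. At the midpoint $z=\frac12(\hat z(\varepsilon)+z_\varepsilon)$, strong monotonicity and (4.1) give
$$\varepsilon\|z-z_\varepsilon\|_D^2\le(z-z_\varepsilon)^\top Q_\varepsilon(z)=(\hat z(\varepsilon)-z)^\top Q_\varepsilon(z)\le\varepsilon^2\|z-z^0\|_D^2.$$
By the triangle inequality,
$$\|\hat z(\varepsilon)-z_\varepsilon\|_D\le\frac{2\sqrt\varepsilon}{1-\sqrt\varepsilon}\|z_\varepsilon-z^0\|_D\longrightarrow0.\qquad∎$$

When there are several solutions, we do not claim that the unregularized sequence converges to a single one.

## 5. Convergence rate

We can now state the main result.

**Theorem 5.1.** *Let $Q$ be monotone, $\mu>0$, $\eta\in(0,1)$ and $D\succ0$. For every $\delta>0$ and every integer*
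$$t\ge170\Big(1+\sum_{j=1}^n\log_+\frac{\sigma_j}{j\nu\delta}\Big),\tag{5.1}$$
*the output of Algorithm 2.1 after $t$ predictions satisfies*
$$(\hat z_t-z)^\top Q(z)\le\delta_t\|z-z^0\|_D^2\le\delta\|z-z^0\|_D^2\qquad\forall z\in\mathcal Z.\tag{5.2}$$
*For every $z^*\in\mathcal Z^*$ we also have*
$$\min_{k<t}\|z^k-\tilde z^k\|_G^2\le\frac\delta{4\nu}\|z^*-z^0\|_D^2.\tag{5.3}$$

*Proof.* Theorem 3.4 and Lemma 4.1 give (5.2). If $z^*\in\mathcal Z^*$, then monotonicity and (2.5) give $\ell_l(z^*)\ge0$ for all $l$. For the index supplied by (3.1), it follows that
$$\varphi_l\le(z^l-z^*)^\top g^l<\delta\|z^*-z^0\|_D^2.$$
Now (2.6) gives (5.3). ∎

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, the following hold.*

1. *Let $s\ge1$, and let $\gamma_j\ge0$ satisfy $\sum_j\gamma_j\le s$. With $D=\operatorname{diag}(e^{-\gamma_j}G_{jj})$ and $t\ge510s$,*
$$(\hat z_t-z)^\top Q(z)\le\frac1{\nu s}\sum_je^{-\gamma_j}G_{jj}(z_j-z_j^0)^2\qquad\forall z\in\mathcal Z.$$
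2. *If $D=G$ and $t\ge510$, then $\delta_t\le\dfrac{510}{\nu t}\,e^{-t/(510n)}$.*
3. *Suppose that $\sigma_j\le Kj^{-a}$ for all $j$, where $a\ge0$. For $t\ge340$,*
$$\delta_t\le\frac K\nu\Big(\frac{340(1+a)}t\Big)^{1+a}.$$
*In particular, $\delta_t=O\big(\operatorname{tr}(D^{-1}G)/(\nu t^2)\big)$ for every $D$.*
4. *Let $\mathcal B=\{z:|z_j-z_j^0|\le d_j\text{ for all }j\}$ and $\varepsilon>0$. For a suitable diagonal $D$, we have $\sup_{z\in\mathcal B\cap\mathcal Z}(\hat z_t-z)^\top Q(z)\le\varepsilon$ whenever*
$$t\ge510\Big(1+\sum_j\log\Big(1+\frac{G_{jj}d_j^2}{\nu\varepsilon}\Big)\Big).$$

*Proof.* For every $s>0$,
$$\sum_{j\ge1}\log_+(s/j)\le\int_0^s\log(s/x)\,dx=s.$$
In part 1 the eigenvalues are the numbers $e^{\gamma_j}$, so $\Lambda(1/s)\le2s$. Thus (5.1) holds with $\nu\delta=1/s$.

In part 2, take $s=t/510$ and note that $\Lambda(e^{-s/n}/s)\le2s$.

In part 3, we have $\Lambda(Ks^{-1-a})\le(1+a)s$. Take $s=t/(340(1+a))$. The trace bound follows from $\sigma_j\le\operatorname{tr}(D^{-1}G)/j$.

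For part 4, put $\chi_j=G_{jj}d_j^2/(\nu\varepsilon)$, $\gamma_j=\log(1+\chi_j)$ and $s=1+\sum_j\gamma_j$. By part 1, the gap on $\mathcal B\cap\mathcal Z$ is at most
$$\frac\varepsilon s\sum_j\frac{\chi_j}{1+\chi_j}\le\frac\varepsilon s\sum_j\gamma_j\le\varepsilon.\qquad∎$$

With $\gamma=0$, part 1 is (1.3) up to the constant, which we have not optimized. In every dimension, it allows the terms of (1.3) to be multiplied by any prescribed factors $e^{-\gamma_j}$ whose exponents sum to at most $t/510$.

## 6. Optimality of the convergence rate

By a *prediction method* we mean a deterministic rule that chooses points $z^k\in\mathcal Z^\circ$, receives pairs $(\tilde z^k,\xi^k)$ satisfying (2.1), and finally returns $\hat z\in\mathcal Z$. It may perform any computation. It must succeed whichever admissible pairs it receives, as Algorithm 2.1 does.

We first turn an ordered list of affine functions into a monotone operator that hides the later members of the list.

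**Lemma 6.1.** *To each list $\phi_1,\dots,\phi_q$ of affine functions on $\mathbb R^k$, with gradients of norm at most one, one can assign a monotone $1$-Lipschitz map $f:\mathbb R^k\to\mathbb R^k$ with the following properties. Here $\Phi=\max_i\phi_i$.*

1. *$(y-y')^\top f(y)\ge\Phi(y)-\Phi(y')-1$ for all $y,y'$.*
2. *If the maximum $\Phi(y)$ is attained among the first $q'$ functions, then $f(y)$ equals the value at $y$ of the map assigned to $\phi_1,\dots,\phi_{q'}$.*

*Proof.* Let $c_i=\nabla\phi_i$. Put $W_{ij}=\|c_i-c_j\|^2$ for $i<j$, and $W_{ij}=0$ otherwise. A continuous variational inequality on a compact convex set has a solution. So for each $y$ there is a probability vector $\pi$ such that
$$(\pi'-\pi)^\top(\phi(y)+W\pi)\le0\quad\text{for all probability vectors }\pi'.\tag{6.1}$$
Set $f(y)=\sum_i\pi_ic_i$.

If $\sum_iv_i=0$, then $v^\top Wv=-\|\sum_iv_ic_i\|^2$. Adding (6.1) at two points therefore gives
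$$(y-y')^\top(f(y)-f(y'))\ge\|f(y)-f(y')\|^2.$$
Hence $f(y)$ does not depend on the choice of $\pi$, and $f$ is monotone and $1$-Lipschitz.

Since $W\pi\ge0$, inequality (6.1) gives $\pi^\top\phi(y)\ge\Phi(y)-\pi^\top W\pi$. Moreover
$$\pi^\top W\pi=\sum_i\pi_i\|c_i\|^2-\|f(y)\|^2\le1.$$
Property 1 now follows from $(y-y')^\top f(y)=\pi^\top(\phi(y)-\phi(y'))$.

For property 2, take a solution $\pi$ for the shorter list and extend it by zeros. Let $i\le q'$ attain $\Phi(y)$. For $j>q'$ we have $(W\pi)_j=0$, so
$$\phi_j(y)+(W\pi)_j\le\phi_i(y)+(W\pi)_i.$$
The extended vector therefore satisfies (6.1) for the full list. ∎

**Lemma 6.2.** *Let $q_1,\dots,q_k$ be positive integers, and let $B=\{y\in\mathbb R^k:|y_j|\le6\cdot8^{q_j}\text{ for all }j\}$. Consider a deterministic rule that evaluates an operator at fewer than $\sum_jq_j$ points and returns $\hat y$. There is a monotone $1$-Lipschitz $f$, with a zero in $B$, for which the output satisfies*
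$$(\hat y-y)^\top f(y)\ge1\quad\text{for some }y\in B.$$

*Proof.* Put $v_s=4\cdot8^s$. For $0\le s\le q_j$ define
$$\Phi_{j,s}(y)=2^{s-q_j}|y_j-c_{j,s}|-v_s,$$
where
$$c_{j,q_j}=0,\qquad c_{j,s}=c_{j,s+1}\pm3v_s2^{q_j-s}\quad(s<q_j).$$
The signs will be chosen during the run. Each $\Phi_{j,s}$ is the maximum of two affine functions with gradients of norm at most one. For any signs and any $1\le s\le q_j$,
$$\Phi_{j,s-1}\le\tfrac12\Phi_{j,s}+\tfrac34v_s\le\max\{\Phi_{j,s},\,2v_s\}.\tag{6.2}$$

*The answers.* Begin the list with the affine pieces of all the $\Phi_{j,q_j}$. Then proceed in rounds $s=\max_jq_j-1,\dots,0$. Round $s$ uses one query for each $j$ with $q_j>s$.

At a query $y$, consider those indices with $q_j>s$ that have not yet been treated in this round. Select one that maximizes $2^{s-q_j}|y_j-c_{j,s+1}|$. Choose its sign so that $c_{j,s}$ moves away from $y_j$. Then
$$\Phi_{j,s}(y)=2^{s-q_j}|y_j-c_{j,s+1}|+2v_s.\tag{6.3}$$
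Append the two pieces of $\Phi_{j,s}$ to the list. Answer with the map that Lemma 6.1 assigns to the current list.

*Consistency.* By (6.3) and the selection rule, the maximum of the current list at $y$ is at least $2v_s$. It is also at least $\Phi_{i,\min\{s,q_i\}}(y)$ for every $i$, whatever signs are chosen later. By (6.2), no function appended later exceeds this maximum at $y$. Property 2 shows that every answer agrees with the map $f$ assigned to the final list.

*The gap.* After the rule stops, use $\hat y$ for all the remaining queries. There is at least one of them. Let $\Phi$ be the maximum of the final list, and let $c=(c_{j,0})_j$. Since
$$2^{s-q_j}|c_{j,0}-c_{j,s}|\le3v_s\sum_{i\ge1}4^{-i}=v_s,$$
we have $\Phi(c)\le0$.

For the index $j$ treated last, (6.3) gives $2^{-q_j}|\hat y_j-c_j|\ge12$. Hence $\Phi(\frac12(c+\hat y))\ge2$. Choose $\theta\in(0,\frac12]$ such that $y=c+\theta(\hat y-c)$ satisfies $\Phi(y)=2$. The bound $\Phi(y')\ge|y'_j|-4\cdot8^{q_j}$, valid for all $y'$ and $j$, shows that $y$ and $c$ lie in $B$. By property 1,
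$$(\hat y-y)^\top f(y)=\frac{1-\theta}\theta(y-c)^\top f(y)\ge1.$$

*A zero.* At a boundary point $y'$ of $B$ we have $\Phi(y')>1$, and so $(y'-c)^\top f(y')>0$. A solution of the variational inequality for $f$ on $B$ must therefore be interior, and it is a zero of $f$. ∎

When $D$ is block diagonal with respect to $(u,v,w,\lambda)$, let $\Lambda_1,\dots,\Lambda_4$ be the sums (1.5) formed from the four blocks separately.

**Theorem 6.3.** *Fix $\mu,\eta,G,D$ and $z^0\in\mathcal Z^\circ$. Let $\mathcal M$ be the class of monotone operators that satisfy (2.4) and have $\mathcal Z^*\ne\emptyset$. Consider a prediction method that uses at most $t$ predictions.*

1. *If it guarantees (1.4) on $\mathcal M$, then $t\ge\frac1{10}\Lambda(7000\delta/L)$.*
2. *If $D$ is block diagonal and the method guarantees (1.4) for the SVI$_3$ instances in $\mathcal M$, then $t\ge\frac1{10}\max_{i\le3}\Lambda_i(7000\delta/L)$. This holds even if it is given $A_1,A_2,A_3$ and $b$.*
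3. *Suppose that the box $\mathcal B$ of Corollary 5.2 lies in $\mathcal Z$. If the method guarantees a gap at most $\varepsilon$ on $\mathcal B$ for every operator in $\mathcal M$, then*
$$t\ge c\sum_j\log(1+G_{jj}d_j^2/\varepsilon)-1,$$
*where $c>0$ depends only on $L$.*

*Proof.* Take $G$-orthonormal vectors $\zeta_1,\dots,\zeta_k$, a number $\omega>0$ and a monotone $1$-Lipschitz map $f$ on $\mathbb R^k$. Define
$$y_j(z)=\frac{\zeta_j^\top G(z-z^0)}\omega,\qquad Q(z)=L\omega\sum_j[f(y(z))]_j\,G\zeta_j.$$
This operator is monotone and satisfies (2.4). Answer each request with the explicit predictor of Remark 2.1, which uses two evaluations of $f$.

Suppose that $2t<\sum_jq_j$. By Lemma 6.2, $f$ can be chosen so that the set
$$\Pi=\Big\{z^0+\omega\sum_jy_j\zeta_j:\ |y_j|\le6\cdot8^{q_j}\Big\}$$
contains both a zero of $Q$ and a point $z$ with
$$(\hat z-z)^\top Q(z)\ge L\omega^2.\tag{6.4}$$

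*Part 1.* Put $\delta'=\delta/L$, and let $k$ be the number of indices with $\sigma_j>7000j\delta'$. If $k=0$, there is nothing to prove. Otherwise choose $\zeta_j$ with $G\zeta_j=\sigma_jD\zeta_j$, and set
$$q_j=\Big\lfloor\log_{64}\frac{\sigma_j}{37k\delta'}\Big\rfloor\qquad(j\le k).$$
Discard the indices with $q_j\le0$. Take $\omega$ so small that $\Pi\subset\mathcal Z$. For $z\in\Pi$, summing over the retained indices,
$$\delta\|z-z^0\|_D^2\le36\,\delta\omega^2\sum_j\frac{64^{q_j}}{\sigma_j}\le\frac{36}{37}L\omega^2.$$
So (6.4) would contradict (1.4), and we must have $2t\ge\sum_jq_j$. Using $k^k\le e^kk!$ and $64\cdot37e<7000$, we conclude that
$$2t\ge\frac1{\log64}\sum_{j\le k}\log\frac{\sigma_j}{64\cdot37k\delta'}\ge\frac15\Lambda(7000\delta').$$

*Part 2.* Carry out the same construction inside the $i$-th block. The result is an instance of SVI$_3$ in which $A_1,A_2,A_3$, $b$ and the other two operators vanish.

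*Part 3.* Put $\omega^2=2\varepsilon/L$ and $\chi_j=G_{jj}d_j^2/\omega^2$. Each index with $\chi_j\ge48^2$ forms a group by itself. Collect the other indices into groups whose totals lie in $[48^2,2\cdot48^2)$, leaving out a total smaller than $48^2$.

For a group $J$ with total $\chi_J$, let $\zeta_J$ be the $G$-normalization of the vector with entries $d_j$ on $J$ and zeros elsewhere. Put $q_J=\lfloor\log_8(\sqrt{\chi_J}/6)\rfloor\ge1$. Then $\Pi\subset\mathcal B$, and (6.4) forces $2t\ge\sum_Jq_J$.

There is an absolute constant $c'\in(0,48^{-2}]$ such that $q_J\ge c'\sum_{j\in J}\log(1+\chi_j)$ for every group. Hence
$$2t\ge c'\sum_j\log(1+\chi_j)-1.$$
By concavity, $\log(1+\chi_j)\ge\frac L2\log(1+G_{jj}d_j^2/\varepsilon)$, which completes the proof. ∎

**Corollary 6.4.** *Let $T(\delta)$ be the least number of predictions with which a prediction method can guarantee (1.4) for all monotone operators. Then*
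$$1+T(\delta)\asymp1+\sum_{j=1}^n\log_+\frac{\sigma_j}{j\delta},$$
*with constants depending only on $\mu$ and $\eta$. The same holds for the class SVI$_3$ if $D$ is block diagonal and $\Lambda_4(\delta)\le\Lambda_1(\delta)+\Lambda_2(\delta)+\Lambda_3(\delta)$. In particular, it holds for SVI$_3$ when $D=G$ and $m\le N$.*

*Proof.* Compare the terms with indices $2j$ and $2j+1$ in $\Lambda(\kappa/2)$ with the term with index $j$ in $\Lambda(\kappa)$, and treat the first term separately. This gives
$$1+\Lambda(\kappa/2)\le3(1+\Lambda(\kappa)).$$
Thus a constant factor in the argument changes $1+\Lambda$ by at most a constant factor, and the same is true of each $1+\Lambda_i$. The first assertion follows from Theorems 5.1 and 6.3.

Merging the four spectra does not decrease the index of any eigenvalue, so $\Lambda\le\Lambda_1+\dots+\Lambda_4$. Under the stated condition, $\Lambda(\delta)\le6\max_{i\le3}\Lambda_i(\delta)$, and part 2 of Theorem 6.3 applies. If $D=G$ and $m\le N$, then all eigenvalues equal one, and
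$$\Lambda_4(\delta)\le\sum_{j\le N}\log_+\frac1{j\delta}\le\Lambda_1(\delta)+\Lambda_2(\delta)+\Lambda_3(\delta).\qquad∎$$
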